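\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Pp}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Ext}{\operatorname{Ext}}

\begin{document}
\title{\bf An exponential gap between enhanced total variation and local convex regularization in image reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The enhanced total variation (TV) model of An, Wu and Yuan adds backward diffusion to TV minimization, and in experiments it needs fewer measurements than TV. We prove that the gain can be exponential, and that the standard difference-of-convex algorithm attains it in two steps. Consider $N\times N$ images made of a block background and arbitrary details on $k$ pixels, measured by random masks and a constant number of block sums. Two linear programs recover all such images from $\mathcal O(k\log^9N)$ measurements, and the reconstruction is stable. With the same type of measurements, every translation-invariant convex regularizer of bounded range needs $\Omega(\sqrt{kN})$ of them. TV attains this lower bound up to logarithmic factors. Polynomial gaps hold for random masks alone and, for very faint details, for variable-density Fourier sampling.
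\end{abstract}

\textbf{Keywords:} total variation, backward diffusion, difference-of-convex algorithm, sample complexity, convex regularization, exact reconstruction

\medskip
\textbf{AMS subject classifications.} 94A08, 94A20, 68U10, 90C26

\section{Introduction}
Total variation (TV) regularization \cite{rof} is the standard convex method for recovering an image $\bar X\in[0,1]^{N\times N}$ from incomplete data
\[
y=\M\bar X+e,\qquad \|e\|_2\le\tau,
\]
where $\M$ is linear. In its anisotropic form it solves
\begin{equation}\label{tv}
\min_{X\in\R^{N\times N}}\|\nabla X\|_1\quad\text{s.t.}\quad\|\M X-y\|_2\le\tau .
\end{equation}
Non-convex variants often succeed with fewer measurements \cite{cwb,lou}. A particularly simple one is the \emph{enhanced TV} regularizer of An, Wu and Yuan \cite{awy},
\[
\mathcal R_\alpha(X)=\|\nabla X\|_1-\frac\alpha2\|\nabla X\|_2^2 ,
\]
whose second term generates backward diffusion. They compute with the difference-of-convex algorithm (DCA), which sets $X^0=0$ and
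\begin{equation}\label{dca}
X^{t+1}\in\arg\min_{X\in\R^{N\times N}}\big\{\|\nabla X\|_1-\alpha\langle\nabla X^t,\nabla X\rangle:\ \|\M X-y\|_2\le\tau\big\}.
\end{equation}
Thus $X^1$ solves \eqref{tv}, and each step is a linear program when $\tau=0$.

Does \eqref{dca} provably need fewer measurements than \eqref{tv}? The analysis in \cite{awy} leaves this open for two reasons. It compares sufficient conditions, so it does not show that TV fails. It also concerns global minimizers of $\mathcal R_\alpha$ rather than the computed iterates. Without a bound on the intensities these minimizers do not exist, since $\mathcal R_\alpha(\bar X+tV)\to-\infty$ for every non-constant $V\in\ker\M$.

In this paper we study the iterates themselves. We exhibit a class of images on which $X^2$ is exact with polylogarithmically many measurements, while TV and all other local convex regularizers need polynomially many.

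\subsection{An image processing view of the gap}
A convex translation-invariant regularizer cannot penalize a sub-pixel displacement of a straight edge, because the displaced edge is a convex combination of two translates. If the regularizer is also local, the displacement may vary along the edge, and only its variation is charged.

A long edge therefore offers a cheap way to fit data. We show that an edge of length comparable to $N$ can reproduce any vector $z$ of $m$ random measurements at a cost of order $m\|z\|_2/\sqrt N$. A collection of $k$ small details has $\|z\|_2\approx\sqrt k$ and costs about $k$. For $m\ll\sqrt{kN}$ it is cheaper to erase the details and ripple the edge, however far apart they are.

Backward diffusion removes this option. Splitting a jump $h$ into jumps $t$ and $h-t$ leaves TV unchanged, but raises $\mathcal R_\alpha$ by $\alpha t(h-t)$. The first step of \eqref{dca} loses the details but locates the long edges. The second step holds those edges in place and recovers the details.

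\subsection{Contributions}
Let $\mathcal I_k$ be the class of images that differ in at most $k$ pixels from a background made of large axis-parallel blocks (Definition \ref{def:bg}). The background and the details are both unknown. Let $k\lesssim N$ and fix $\alpha\in(0,1]$. Up to logarithmic factors, we obtain the following numbers of measurements for exact recovery on $\mathcal I_k$.
\begin{center}
\begin{tabular}{l|c|c}\hline
 & random masks & random masks and $\mathcal O(1)$ block sums\\\hline
any local convex regularizer, necessary & $\sqrt{kN}$ & $\sqrt{kN}$\\
TV, sufficient & $\sqrt{kN}$ & $\sqrt{kN}$\\
two steps of \eqref{dca}, sufficient & $k+\sqrt N$ & $k$\\\hline
\end{tabular}
\end{center}
The last entry is optimal up to logarithmic factors, since the details have $k$ free values. For bounded $k$, the right column compares $\log^9N$ with $\sqrt N$. For $k=\sqrt N$, the left column compares $N^{1/2}$ with $N^{3/4}$. For the Fourier sampling used in \cite{awy}, we prove a gap of $k$ against $k^2$ on a smaller class of images.

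\subsection{Related works}
The guarantees in \cite{nw,kw,awy} require at least as many measurements as there are nonzero entries in $\nabla\bar X$. On $\mathcal I_k$ this number is of order $N$.

Khajehnejad et al.\ \cite{kxah} proved that two-step reweighting improves the $\ell_1$ recovery threshold by a constant factor for certain random sparse vectors. That one linearized step can finish the work of a good convex estimate is also known for folded concave penalties \cite{fxz}. For concave TV models, the recent work \cite{mrv} proves that limit points of an inexact DCA are critical. Barriers for convex penalties appear in \cite{cm}, where the number of measurements is proportional to the dimension, and in \cite{ojfeh}, which compares combinations of norms with global minimizers of non-convex programs. We are not aware of an earlier gap in the order of the number of measurements between TV and a computed non-convex variant of it.

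The work closest to our analysis of TV is that of Chatterjee and Goswami \cite{cg}. They showed that the tangent cone of the TV ball at an image with one axis-parallel edge has squared Gaussian width $\sqrt N$, up to logarithmic factors. Zhang \cite{zhang} identified the corresponding side and corner effects in TV denoising. Lemma \ref{lem:weighted} describes the same geometry in a deterministic form. The order $\sqrt{kN}$ was found by Cai and Xu \cite{cx} for one-dimensional TV. It reappears here because an edge carries a one-dimensional problem.

Our sign condition on backgrounds is a local form of an assumption of Holler and Wirth \cite{hw}. Combining coarse averages with random measurements goes back to \cite{td}. Lemma \ref{lem:absorb} is an analogue for edges of the quotient property in \cite{woj}.

\subsection{Outline}
Section \ref{sec:prelim} fixes the setting. The results are stated and discussed in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:concl} concludes.

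\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Fix an integer $K\ge9$ and a number $h\in(0,1/4]$. Let $N=Kn$ with $n$ an integer, let $L=\log_2N$, and assume $m\le N^2$. The positive constants $C,c$, and those implied by $\lesssim$, depend only on $K$ and $h$ and may change from line to line. Intervals of indices are intervals of integers. Norms of images are taken entry-wise.

Pixels are written $(j,l)$, with $j$ the horizontal coordinate. A \emph{bond} is a pair of adjacent pixels, and a \emph{field} is a real function on bonds. The field $\nabla X$ has components $(\nabla_1X)_{j,l}=X_{j+1,l}-X_{j,l}$ and $(\nabla_2X)_{j,l}=X_{j,l+1}-X_{j,l}$. Its adjoint is
\[
(\nabla^*p)_{j,l}=p^1_{j-1,l}-p^1_{j,l}+p^2_{j,l-1}-p^2_{j,l},
\]
where $p=0$ on bonds leaving the grid. We have $\|\nabla X\|_2\le\sqrt8\|X\|_2$ and $\|\nabla X\|_1\le4\|X\|_1$. For a finitely supported $f:\mathbb Z\to\R$, put $\var f=\sum_l|f(l+1)-f(l)|$ and $f_\pm=\max(\pm f,0)$. Finally,
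\[
\sigma_k(D)=\|\nabla D-(\nabla D)_{4k}\|_1
\]
is the error of the best $4k$-term approximation of $\nabla D$. It vanishes if $D$ has at most $k$ nonzero pixels.

\subsection{Images and regularizers}
\begin{definition}\label{def:bg}
Divide the grid into rectangular \emph{cells} by vertical and horizontal \emph{cuts} across the whole image, so that all cell sides have length at least $4n$. A non-constant $B\in[0,1]^{N\times N}$ is a \emph{background} if, for some such division,
\begin{itemize}
\item[(i)] $B$ is constant on each cell, and its nonzero jumps have modulus at least $h$;
\item[(ii)] no two consecutive cell sides on one cut carry jumps of strictly opposite signs.
\end{itemize}
We write $\Gamma$ for the set of bonds crossing a cut. The class $\mathcal I_k$ consists of the images in $[0,1]^{N\times N}$ that differ from some background in at most $k$ pixels.
\end{definition}

\begin{definition}\label{def:local}
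A \emph{local convex regularizer of range $w$} is a function on $[0,1]^{N\times N}$ of the form
\[
J(X)=\sum_Q\Psi(X|_Q)+J_0(X).
\]
Here $Q$ runs over all $w\times w$ windows in the grid, and $\Psi:[0,1]^{w\times w}\to\R$ is convex and not affine. The boundary term $J_0$ is any real function of the $w$ outermost rows and columns on each side.
\end{definition}
Examples are anisotropic, isotropic and Huber TV, norms of higher-order differences, and sums of convex functions of the responses to filters of size $w$. The function $\Psi$ may be learned, and it may depend on $N$ and $k$.

\subsection{Measurements}
Let $\G$ be $m^{-1/2}$ times an $m\times N^2$ matrix with independent entries, either all standard Gaussian or all uniform on $\{\pm1\}$. Divide the grid into $K^2$ square \emph{tiles} of side $n$. The cuts need not be aligned with the tiles. Let $\T X$ list the sums of $X$ over the tiles, again multiplied by $m^{-1/2}$. We call $\M=\G$ the \emph{plain} scheme and $\M=(\G,\T)$ the \emph{hybrid} scheme. The latter takes $m+K^2$ non-adaptive measurements.

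Let $\Pp$ replace an image by its mean on each tile. With $R$ running over all rectangles of pixels, define the norm
\[
\|X\|_\square=\min\Big\{\sum_R|c_R|:\ X=\sum_Rc_R|R|^{-1/2}\one_R\Big\}.
\]
Then $\|X\|_2\le\|X\|_\square\le\|X\|_1$, and
\begin{equation}\label{tiles}
\|\Pp X\|_2=\frac{\sqrt m}n\|\T X\|_2,\qquad\|\Pp X\|_\square\le\frac{\|X\|_1}n,\qquad\|\nabla\Pp X\|_1\le\frac{4\|X\|_1}n .
\end{equation}

We use the matrix deviation inequality \cite{lmpv}. If $S$ is a symmetric subset of the unit ball, $g$ is a standard Gaussian image and $u\ge0$, then with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{dev}
\sup_{X\in S}\big|\|\G X\|_2-\|X\|_2\big|\le\frac C{\sqrt m}\Big(\mathbb E\sup_{X\in S}\langle g,X\rangle+u\Big).
\end{equation}
There are at most $N^4$ rectangles, so for $S=\{\|X\|_2\le1,\ \|X\|_\square\le\sqrt r\}$ the expectation is $\mathcal O(\sqrt{rL})$. Fix $r=c_0m/L$ with $c_0$ small, and take $u=c\sqrt m$. The right side of \eqref{dev} is then at most $1/2$. By homogeneity, with probability at least $1-2e^{-cm}$, every image $X$ satisfies
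\begin{equation}\label{rip}
\|X\|_2\le2\|\G X\|_2+\frac{\|X\|_\square}{\sqrt r},\qquad\|\G X\|_2\le2\|X\|_2+\frac{\|X\|_\square}{\sqrt r}.
\end{equation}

\subsection{Dual fields}
Fix a background $B$. For a vertical cut between columns $a$ and $a+1$, choose $i$ with $in\le a<(i+1)n$. Let $\chi_a$ be the trapezoid function equal to $1$ on $[in,(i+1)n]$, equal to $0$ outside $((i-1)n,(i+2)n)$, and affine in between. Different cuts give disjoint supports. For $\psi:\Gamma\to[-1,1]$, set
\[
(\Ext\psi)^1_{j,l}=\sum_a\psi^1_{a,l}\,\chi_a(j),
\]
and define the second component from the horizontal cuts in the same way. This field equals $\psi$ on $\Gamma$. Each component changes by at most $1/n$ per step in its own direction. Hence
\begin{equation}\label{ext}
\|\Ext\psi\|_\infty\le\|\psi\|_\infty,\qquad\|\nabla^*\Ext\psi\|_\infty\le2/n,\qquad\|\nabla^*\Ext\psi\|_2\le2K.
\end{equation}

By Definition \ref{def:bg}(ii), we can choose $\psi$ equal to $\sgn\nabla B$ wherever $\nabla B\ne0$, and constant along each cut on every interval $(in,(i+1)n]$. For this choice put $p=\Ext\psi$ and $\eta=\nabla^*p$. Then $\eta$ is constant on tiles, so $\Pp\eta=\eta$. Define the Bregman distance
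\[
\E(U)=\|\nabla(B+U)\|_1-\|\nabla B\|_1-\langle\eta,U\rangle=\|\nabla(B+U)\|_1-\langle p,\nabla(B+U)\rangle .
\]
Each bond contributes a nonnegative amount to the last expression. Therefore
\begin{equation}\label{breg}
\sum_{b\notin\Gamma}\big(|(\nabla U)_b|-p_b(\nabla U)_b\big)\le\E(U)\le2\|\nabla U\|_1 .
\end{equation}

\section{Main results}\label{sec:main}
We begin with a deterministic cone constraint for one step of the DCA. The length of the edges does not appear in it.

\begin{proposition}\label{prop:cone}
Let $0<\alpha\le1$ and $k\ge1$, and let $\bar X=B+D$ with $B$ a background. If images $X$ and $Y$ satisfy
\[
\|\nabla X\|_1-\alpha\langle\nabla Y,\nabla X\rangle\le\|\nabla\bar X\|_1-\alpha\langle\nabla Y,\nabla\bar X\rangle,
\]
then $V=X-\bar X$ satisfies
\begin{equation}\label{cone}
\|(\nabla V)_{\Gamma^c}\|_1\lesssim\Big(\frac{\sqrt k}\alpha+\|Y-B\|_2\Big)\|V\|_2+\frac{\sigma_k(D)}\alpha .
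\end{equation}
\end{proposition}

\subsection{Reconstruction from non-adaptive random measurements}

\begin{theorem}\label{thm:dca}
Let $0<\alpha\le1$, $1\le k\le N$ and
\begin{equation}\label{m}
m\ge C\,(\log^6N+\alpha^{-2})\,k\log^3N .
\end{equation}
Use the hybrid scheme, or use the plain scheme and assume also that $m\ge C\sqrt N\log^3N$. With probability at least $1-Ce^{-cm}$, the following holds simultaneously for all backgrounds $B$, all $\bar X=B+D\in[0,1]^{N\times N}$ with $\|D\|_1\le k$, and all noise with $\|e\|_2\le\tau\le\sqrt k$.

Every subproblem \eqref{dca} has a solution, and for any choice of solutions
\begin{equation}\label{bound}
\|X^t-\bar X\|_2\lesssim\tau+\frac{\sigma_k(D)}{\sqrt k}\qquad\text{for all }t\ge2 .
\end{equation}
In particular, $X^2=\bar X$ for every $\bar X\in\mathcal I_k$ when $\tau=0$.
\end{theorem}

No local convex regularizer comes close to this.

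\begin{theorem}\label{thm:barrier}
Let $2\le w\le N^{1/12}$, $2w^2\le k\le cN$ and
\[
m\le c\,w^{-4}\sqrt{kN}.
\]
To each local convex regularizer $J$ of range $w$ one can assign an image $\bar X_J\in\mathcal I_k$, not depending on $\G$, with the following property. With probability at least $1-C\exp(-cN^{1/4})$, simultaneously for all $J$, there is $X'\in[0,1]^{N\times N}$ such that
\[
\G X'=\G\bar X_J,\qquad\T X'=\T\bar X_J,\qquad J(X')<J(\bar X_J).
\]
\end{theorem}
Since $X'$ has the same measurements as $\bar X_J$, the failure occurs for every data fidelity term, with or without the constraint $X\in[0,1]^{N\times N}$. The next result shows that the bound is sharp up to logarithmic factors, and describes how TV fails.

\begin{theorem}\label{thm:tv}
Let $1\le k\le N$. Each of the following holds with probability at least $1-Ce^{-cm}$.
\begin{itemize}
\item[(i)] If $m\ge C\sqrt{kN}\log^3N$ and $\tau=0$, then in either scheme every $\bar X\in\mathcal I_k$ is the unique solution of \eqref{tv}.
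\item[(ii)] In the setting of Theorem \ref{thm:dca}, every solution of \eqref{tv} has total variation at most $Cm\sqrt{k/N}$ on the bonds farther than $2n$ from all cuts.
\end{itemize}
\end{theorem}
If $k$ isolated dots of fixed contrast lie in that region, their total variation is of order $k$. For $m\ll\sqrt{kN}$, TV keeps only a vanishing fraction of it.

\subsection{Reconstruction from variable-density Fourier measurements}
Let $N$ be a power of two, and write $\hat X(\omega)=\sum_{j,l}X_{j,l}e^{-2\pi\mathrm i(\omega_1j+\omega_2l)/N}$. As in \cite{kw,awy}, draw $m$ frequencies independently from $\{-N/2+1,\dots,N/2\}^2$ with probabilities
\[
\nu(\omega)\propto\min\{C_0,|\omega|^{-2}\},
\]
where $C_0$ is an absolute constant. Thus $\nu(\omega)$ is comparable to $L^{-1}(1+|\omega|^2)^{-1}$. Let $\Omega$ be the set of sampled frequencies, $\M X=\hat X|_\Omega$ and $\tau=0$.

\begin{theorem}\label{thm:fourier}
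Let $B_{j,l}=3/4$ for $N/4<j\le3N/4$ and $B_{j,l}=1/2$ otherwise. Let $0<\alpha\le1$ and $\log N\le k\le N^{1/4}$. Each of the following holds with probability at least $1-C/\log N$.
\begin{itemize}
\item[(i)] If $m\ge C\alpha^{-2}k\log^8N$, then $X^2=\bar X$ for all $\bar X=B+D$ such that $D$ has at most $k$ nonzero pixels and $\|D\|_\infty\le N^{-2}$.
\item[(ii)] Let $A$ be the indicator of the bar $\{N/2\}\times(N/4,N/4+k]$. If $m\le k^2/8$, then $\bar X=B+\epsilon A$ does not solve \eqref{tv} for any $\epsilon\in(0,1/4]$.
\end{itemize}
\end{theorem}

\subsection{Further discussion}
\noindent\textbf{The parameter $\alpha$.} The only conditions are $\alpha\le1$ and the stated lower bounds on $m$, and both can be checked in advance. The choice $\alpha=\log^{-3}N$ changes \eqref{m} only by a constant. A vanishing amount of non-convexity is therefore enough for the exponential gap.

\noindent\textbf{The restriction on the edges.} Some restriction is necessary. There are at least $2^N$ binary images whose edge is a monotone staircase. A bound like \eqref{bound} forces their measurement vectors to be a constant distance apart. If $\|\M\|$ is polynomial in $N$, a volume comparison gives $m\gtrsim N/\log N$, which TV already achieves up to logarithmic factors \cite{nw}.

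\noindent\textbf{What is not proved.} The theorems do not cover curved backgrounds such as the Shepp--Logan phantom. They are asymptotic in $N$, and the powers of $\log N$ are not optimized. Theorem \ref{thm:barrier} does not cover non-local convex regularizers, such as infimal convolutions. Theorem \ref{thm:fourier}(i) needs very faint details, whereas Theorem \ref{thm:dca} allows full contrast.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:cone}}
For real $g,d,v$, the triangle inequality gives
\[
|g+d+v|-|g+d|\ge|g+v|-|g|-2\min(|d|,|v|).
\]
Apply this on each bond to $\nabla B$, $\nabla D$ and $\nabla V$. Bound the minimum by $|\nabla V|$ on the $4k$ bonds where $|\nabla D|$ is largest, and by $|\nabla D|$ elsewhere. Since $\sqrt{4k}\,\|\nabla V\|_2\le6\sqrt k\|V\|_2$,
\begin{equation}\label{strip}
\|\nabla(\bar X+V)\|_1-\|\nabla\bar X\|_1\ge\|\nabla(B+V)\|_1-\|\nabla B\|_1-12\sqrt k\|V\|_2-2\sigma_k(D).
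\end{equation}

Let $q=\Ext(\sgn\nabla B-\alpha\nabla B)$, with $\sgn0=0$. Nonzero jumps of $B$ have modulus in $[h,1]$, so $\|q\|_\infty\le1-\alpha h$. The field $q+\alpha\nabla B$ equals $\sgn\nabla B$ on $\Gamma$ and equals $q$ off $\Gamma$. Hence
\[
\|\nabla(B+V)\|_1-\|\nabla B\|_1\ge\langle q+\alpha\nabla B,\nabla V\rangle+\alpha h\|(\nabla V)_{\Gamma^c}\|_1 .
\]
By hypothesis, the left side of \eqref{strip} is at most $\alpha\langle\nabla Y,\nabla V\rangle$. Together with \eqref{ext}, this yields
\begin{align*}
\alpha h\|(\nabla V)_{\Gamma^c}\|_1&\le\alpha\langle\nabla(Y-B),\nabla V\rangle-\langle\nabla^*q,V\rangle+12\sqrt k\|V\|_2+2\sigma_k(D)\\
&\le\big(8\alpha\|Y-B\|_2+2K+12\sqrt k\big)\|V\|_2+2\sigma_k(D).
\end{align*}
Dividing by $\alpha h$ proves \eqref{cone}.\hfill$\square$

\subsection{Two Sobolev inequalities}
A subscript $R$ restricts a norm to the pixels or bonds inside a rectangle $R$.

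\begin{lemma}\label{lem:rect}
If $R$ has width $u$ and height $v$, then every image $U$ satisfies
\[
\|U\one_R\|_\square\le\|U\|_{2,R}+CL\Big(\sqrt{u/v}\,\|\nabla_1U\|_{1,R}+\sqrt{v/u}\,\|\nabla_2U\|_{1,R}\Big).
\]
\end{lemma}
\emph{Proof.} Starting from $R$, alternately halve the widths and the heights of all current pieces, as evenly as possible. Sides of length one are left alone. After at most $2\lceil L\rceil$ steps, all pieces are pixels.

After $i$ halvings of a side of length $u$, each piece has length at least $u/2^{i+1}$, and each piece that can still be split has length at most $2u/2^i$. So a $u'\times v'$ piece whose width is being split has $u'/v'\le4u/v$. A piece whose height is being split has $v'/u'\le8v/u$.

Write $U\one_R$ as its mean on $R$ plus the successive differences of its piecewise means. The first term has $\square$-norm at most $\|U\|_{2,R}$. Suppose the width of a $u'\times v'$ piece $R'$ is split. The oscillation of each row is at most its variation, so the means on the two halves differ from the mean on $R'$ by at most $\|\nabla_1U\|_{1,R'}/v'$. The corresponding difference has $\square$-norm at most $2\sqrt{u'/v'}\,\|\nabla_1U\|_{1,R'}$. Splitting a height is symmetric. Sum over the disjoint pieces in each step, and then over the steps.\hfill$\square$

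\medskip
Near a cut, $\E(U)$ controls the normal derivative of $U$ from one side only. The next lemma deals with this by using rectangles that are elongated along the cut.

\begin{lemma}\label{lem:weighted}
For every background, every image $U$ and every $\lambda\ge1$,
\[
\|U\|_\square\lesssim L\lambda\,\E(U)+L\big(L+\sqrt N/\lambda\big)\|U\|_2 .
\]
\end{lemma}
\emph{Proof.} Let $d_1(j)$ be the distance from column $j$ to the nearer vertical side of its cell, with the extreme columns at distance $1$. Define $d_2(l)$ in the same way for rows, and put
\[
\theta_{j,l}=\min\Big\{\lambda,\ \max\big\{\lambda^{-1},\sqrt{d_1(j)/d_2(l)}\big\}\Big\}.
\]
Define the field $\phi$ by $\phi^1=\theta$ and $\phi^2=1/\theta$ off $\Gamma$, and $\phi=0$ on $\Gamma$.

\emph{Partition.} On each half of a cell side, the distance $d$ runs through $1,\dots,t$ for some $t$. Split off the interval $\{\lfloor t/2\rfloor<d\le t\}$ and repeat with $\lfloor t/2\rfloor$. This divides each axis into $\mathcal O(L)$ intervals $I$, with $|I|\le d\le2|I|$ on $I$ and $\sum_I|I|^{-1}\lesssim1$.

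Form all products $I\times I'$. If $|I'|>\lambda^2|I|$, divide $I'$ further into intervals of length between $\lambda^2|I|$ and $4\lambda^2|I|$. Proceed symmetrically if $|I|>\lambda^2|I'|$. The number of resulting rectangles is at most
\[
CL^2+\lambda^{-2}\sum_{I,I'}\Big(\frac{|I'|}{|I|}+\frac{|I|}{|I'|}\Big)\lesssim L^2+\frac N{\lambda^2}.
\]
Each lies in one cell. On one of size $u\times v$, the function $\theta$ is within a factor $3$ of $\sqrt{u/v}$. Lemma \ref{lem:rect} and the Cauchy--Schwarz inequality give
\begin{equation}\label{w1}
\|U\|_\square\lesssim\big(L+\sqrt N/\lambda\big)\|U\|_2+L\sum_b\phi_b|(\nabla U)_b| .
\end{equation}

\emph{Weighted variation.} Since $0\le\phi\le\lambda$ and $\phi=0$ on $\Gamma$, \eqref{breg} gives
\begin{equation}\label{w2}
\sum_b\phi_b|(\nabla U)_b|\le\lambda\,\E(U)+\langle\nabla^*(\phi p),U\rangle .
\end{equation}
Consider $\delta_{j,l}=|(\phi p)^1_{j-1,l}-(\phi p)^1_{j,l}|$. If $d_1(j)\ge2$, both bonds lie in the cell. Since $d_1$ changes by at most one per step and $d_1,d_2\le Kn$,
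\[
\delta_{j,l}\le|\theta_{j-1,l}-\theta_{j,l}|+\theta_{j,l}/n\lesssim\big(d_1(j)d_2(l)\big)^{-1/2}.
\]
If $d_1(j)=1$, one of the two bonds has weight zero, so $\delta_{j,l}\le\lambda^{-1}+\sqrt{2/d_2(l)}$. There are $\mathcal O(1)$ such columns. Hence $\sum\delta_{j,l}^2\lesssim L^2+N/\lambda^2$.

The second component is symmetric, because $1/\theta$ is the truncation of $\sqrt{d_2/d_1}$ to $[\lambda^{-1},\lambda]$. Thus $\|\nabla^*(\phi p)\|_2\lesssim L+\sqrt N/\lambda$. Insert this into \eqref{w2} and then into \eqref{w1}.\hfill$\square$

\begin{lemma}\label{lem:sobolev}
Assume \eqref{rip} and $m\ge CL^5$, and put $\mu=L^3\sqrt N/m+\sqrt{L^3/m}$. For every background and every image $U$,
\begin{align}
\|U\|_2&\lesssim\|\G U\|_2+\sqrt{L^3/m}\;\|(\nabla U)_{\Gamma^c}\|_1,\label{sobA}\\
\|U\|_2&\lesssim\|\G U\|_2+\mu\,\E(U).\label{sobB}
\end{align}
\end{lemma}
\emph{Proof.} Lemma \ref{lem:rect}, applied to the cells, gives $\|U\|_\square\lesssim\|U\|_2+L\|(\nabla U)_{\Gamma^c}\|_1$. Insert this into the first inequality of \eqref{rip}. The term $\|U\|_2/\sqrt r$ can be absorbed into the left side, which proves \eqref{sobA}.

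For \eqref{sobB}, use Lemma \ref{lem:weighted} with $\lambda=1+C'L\sqrt{N/r}$. The factor $L(L+\sqrt N/\lambda)/\sqrt r$ is small enough to be absorbed when $C'$ and $m/L^5$ are large. The remaining factor satisfies $L\lambda/\sqrt r\lesssim\mu$.\hfill$\square$

\subsection{Fitting measurements with an edge}
An \emph{edge site} consists of two adjacent columns $a,a+1$ and an interval of rows $(in,(i+1)n]$, or of the transpose of such a configuration. A \emph{ripple} at this site is an image $F$ of the form
\[
F_{a,l}=f_+(l),\qquad F_{a+1,l}=-f_-(l),\qquad F=0\text{ elsewhere},
\]
where the \emph{profile} $f$ is supported in the interval and $\sum_lf(l)=0$.

\begin{lemma}\label{lem:absorb}
There is $c_1>0$ such that, if $CL\le m\le c_1n$, the following holds with probability at least $1-Ce^{-cm}$. For every edge site and every $z\in\R^m$, there is a ripple $F$ at that site with
\[
\G(F-\Pp F)=z,\qquad\|f\|_\infty\lesssim\frac{\|z\|_2}{\sqrt N},\qquad\var f\lesssim\frac{m\|z\|_2}{\sqrt N}.
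\]
\end{lemma}
\emph{Proof.} Fix a site. Let $M=C_1m$ with $C_1$ a large integer, and take $c_1=1/(2C_1)$. In the interval of the site choose disjoint intervals $I_1,I_1',\dots,I_M,I_M'$ of length $\ell=\lfloor n/(2M)\rfloor\ge n/(4M)$. Put
\[
A_i=\sqrt{\frac m{2\ell}}\big(\one_{\{a\}\times I_i}-\one_{\{a+1\}\times I_i'}\big),\qquad\xi_i=\G A_i .
\]
The matrix $\Xi$ with columns $\xi_i$ has independent, symmetric, uniformly sub-Gaussian entries of variance one.

For a unit vector $x\in\R^m$, the variable $\langle\xi_i,x\rangle$ has variance one and fourth moment at most $3$. By H\"older's inequality and symmetry, $\mathbb E\langle\xi_i,x\rangle_+\ge1/(2\sqrt3)>1/4$. Hoeffding's inequality for sub-Gaussian variables gives $\sum_i\langle\xi_i,x\rangle_+\ge M/4$ with probability at least $1-e^{-cM}$.

Also $\|\Xi\|\le C\sqrt M$ with probability at least $1-2e^{-M}$ \cite[Theorem 4.4.5]{ver}, and then this sum is $CM$-Lipschitz in $x$. The sphere has a net of radius $1/(8C)$ with $e^{\mathcal O(m)}$ points. For $C_1$ large, a union bound over the net and the at most $2KN$ sites shows that, with probability at least $1-Ce^{-cm}$,
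\[
\sum_i\langle\xi_i,x\rangle_+\ge M/8\qquad\text{for all unit }x\text{ and all sites.}
\]

Put $\tilde\xi_i=\G(A_i-\Pp A_i)$. By \eqref{tiles} and \eqref{rip} with $r\ge1$,
\[
\|\tilde\xi_i-\xi_i\|_2\le3\sqrt{2m\ell}/n\le3/\sqrt n\le1/16 .
\]
So $\sum_i\langle\tilde\xi_i,x\rangle_+\ge M/16$ for all unit $x$. This sum is the support function of the convex set $\{\sum_it_i\tilde\xi_i:0\le t_i\le1\}$, which therefore contains the ball of radius $M/16$.

Write $z=\sum_it_i\tilde\xi_i$ with $0\le t_i\le16\|z\|_2/M$, and take $F=\sum_it_iA_i$. Then $\|f\|_\infty\le16\|z\|_2\sqrt{m/(2\ell)}/M\lesssim\|z\|_2/\sqrt n$, and $\var f\le4M\|f\|_\infty$.\hfill$\square$

\subsection{Proofs of Theorems \ref{thm:dca} and \ref{thm:tv}}
\emph{Proof of Theorem \ref{thm:dca}.} Assume \eqref{rip}. If $m\le c_1n$, assume also the conclusion of Lemma \ref{lem:absorb}. The rest of the proof is deterministic. Since $\|D\|_\infty\le1$ and $r\ge k$, we have $\|D\|_2\le\sqrt k$ and $\|\G D\|_2\le3\sqrt k$.

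\medskip\noindent\textbf{A competitor for TV.} Let $\kappa=\min\{k,\,m\sqrt{k/N}\}$. We claim that some $U'$ satisfies
\begin{equation}\label{comp}
\G U'=\G D,\qquad\Pp U'=\Pp D,\qquad\E(U')\lesssim\kappa .
\end{equation}
The choice $U'=D$ gives $\E(U')\le8k$. This suffices if $m>c_1n$, because then $k\lesssim m\sqrt{k/N}$. It remains to achieve $\E(U')\lesssim m\sqrt{k/N}$ when $m\le c_1n$. In that case \eqref{m} makes $k/n$ as small as we wish.

Put $z=\G(D-\Pp D)$. By \eqref{tiles} and \eqref{rip}, $\|z\|_2\le6\sqrt k$. Some cell side carries a nonzero jump, of sign $\varsigma$ say, and this side contains an edge site. Apply Lemma \ref{lem:absorb} there to $\varsigma z$, and let $F$ be $\varsigma$ times the resulting ripple. Then $\G(F-\Pp F)=z$ and $\|f\|_\infty\le C\sqrt{k/N}\le h$.

In each line crossing this side, adding $F$ moves at most one pixel to a value between the two levels of the jump. This does not change the variation of that line. Bonds parallel to the side add at most $\var f_++\var f_-=\var f$. Hence
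\[
\|\nabla(B+F)\|_1\le\|\nabla B\|_1+\var f .
\]
Take $U'=F+\Pp(D-F)$. The two equalities in \eqref{comp} hold, and $\langle\eta,U'\rangle=\langle\eta,D\rangle$ because $\Pp\eta=\eta$. By \eqref{tiles} and \eqref{ext},
\[
\E(U')\le\var f+\frac{4(k+n\|f\|_\infty)}n+\frac{2k}n\lesssim m\sqrt{k/N}.
\]
This proves the claim.

\medskip\noindent\textbf{The first iterate.} The image $B+U'$ has the same measurements as $\bar X$, so it is feasible. Let $B+U$ be any feasible image with $\|\nabla(B+U)\|_1\le\|\nabla(B+U')\|_1$. Then
\begin{equation}\label{first}
\|\G U\|_2\le\|\G D\|_2+2\tau\le5\sqrt k,\qquad\E(U)\le\E(U')+\langle\eta,D-U\rangle .
\end{equation}
Note that $\mu\kappa\le L^3\sqrt k+k\sqrt{L^3/m}\lesssim L^3\sqrt k$. We bound the last term in \eqref{first} as follows.
\begin{itemize}
\item \emph{Hybrid scheme.} By \eqref{tiles} and $m\le N^2$,
\[
|\langle\eta,D-U\rangle|\le2K\|\Pp(D-U)\|_2\le4K\tau\sqrt m/n\lesssim\kappa .
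\]
\item \emph{Plain scheme.} Here $|\langle\eta,D-U\rangle|\le2K(\sqrt k+\|U\|_2)$. The extra assumption on $m$ makes $\mu$ small, so the resulting multiple of $\|U\|_2$ can be absorbed in \eqref{sobB}.
\end{itemize}
In both cases \eqref{sobB} gives $\|U\|_2\lesssim L^3\sqrt k$. Problem \eqref{tv} thus has a nonempty compact sublevel set, and $X^1$ exists. In the plain scheme we also have $L^3\sqrt k\lesssim m\sqrt{k/N}$. Returning to \eqref{first}, we obtain in both schemes
\begin{equation}\label{X1}
\|X^1-B\|_2\lesssim L^3\sqrt k,\qquad\E(X^1-B)\lesssim m\sqrt{k/N}.
\end{equation}

\medskip\noindent\textbf{The later iterates.} Suppose $\|X^t-B\|_2\le C_2L^3\sqrt k$. Let $X$ be feasible, with objective value in \eqref{dca} at most that of $\bar X$, and put $V=X-\bar X$. Then $V$ satisfies the tube constraint $\|\G V\|_2\le2\tau$ and the cone constraint \eqref{cone} with $Y=X^t$. By \eqref{sobA},
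\[
\|V\|_2\le C\tau+C\sqrt{\frac{L^3}m}\Big[\big(\alpha^{-1}+C_2L^3\big)\sqrt k\,\|V\|_2+\frac{\sigma_k(D)}\alpha\Big].
\]
If the constant in \eqref{m} is large in terms of $C_2$, the coefficient of $\|V\|_2$ on the right is at most $1/2$. Then
\[
\|V\|_2\le C_3\big(\tau+\sigma_k(D)/\sqrt k\big),
\]
where $C_3$ does not depend on $C_2$. The sublevel set is again nonempty and compact, so $X^{t+1}$ exists and satisfies \eqref{bound}.

Since $\sigma_k(D)\le4k$, we also have $\|X^{t+1}-B\|_2\le(5C_3+1)\sqrt k$. Choose $C_2$ larger than both $5C_3+1$ and the first constant in \eqref{X1}. Induction from $t=1$ completes the proof.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:tv}.} For (i), assume \eqref{rip}. Let $\G V=0$ and $\|\nabla(\bar X+V)\|_1\le\|\nabla\bar X\|_1$. By \eqref{strip} and \eqref{ext}, $\E(V)\le(2K+12\sqrt k)\|V\|_2$. Then \eqref{sobB} gives $\|V\|_2\le C\mu\sqrt k\|V\|_2$. The assumption on $m$ makes $C\mu\sqrt k<1$, so $V=0$.

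Part (ii) follows from \eqref{breg} and \eqref{X1}, because $p=0$ on bonds farther than $2n$ from all cuts.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:barrier}}
We may assume that $N$ is large, since otherwise the probability bound is vacuous. Adding rows to $\G$ only strengthens the conclusion, so we may take $m=\lfloor cw^{-4}\sqrt{kN}\rfloor$. Then $m\gtrsim N^{1/4}$, $m\ge w^2$, and Lemma \ref{lem:absorb} applies.

Let $a=4n+\lfloor n/2\rfloor$. Let $B_{j,l}=1/2$ for $j\le a$ and $B_{j,l}=3/4$ for $j>a$. This is a background.

\medskip\noindent\textbf{Normalization.} The images compared below agree with $B$ on the $w$ outermost rows and columns, and have the same total sum as $B$. Every other pixel occupies each position of a window exactly once. Subtracting an affine function from $\Psi$ therefore changes $J$ by the same amount on all these images.

Subtract a supporting affine function at the center of the cube. We may then assume that $\Psi\ge0$ and that $\Psi$ vanishes at the constant patch $\frac12$. Its maximum $\Lambda$ is positive, and by convexity it is attained at a vertex $\frac12+Z$ with $Z\in\{\pm\frac12\}^{w\times w}$.

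Let $P\in[\frac14,\frac34]^{w\times w}$ and $t=4\|P'\|_\infty\in(0,1]$. Writing $P+P'=(1-t)P+t(P+P'/t)$ gives
\begin{equation}\label{lip}
\Psi(P+P')\le\Psi(P)+4\Lambda\|P'\|_\infty .
\end{equation}

\medskip\noindent\textbf{The image.} Let $k'=\lfloor k/(2w^2)\rfloor\ge k/(4w^2)$. Fix $2k'$ disjoint windows in the tile $(n,2n]^2$, independently of $J$. Let $D$ equal $Z$ on the first $k'$ of them, $-Z$ on the others, and zero elsewhere. Put $\bar X_J=B+D\in\mathcal I_k$. Then $\Pp D=0$. Every window meeting the support of $D$ has cost zero in $B$, and $k'$ of these windows have cost $\Lambda$ in $\bar X_J$. Thus
\begin{equation}\label{gain}
J(\bar X_J)\ge J(B)+\frac{\Lambda k}{4w^2}.
\end{equation}

\medskip\noindent\textbf{The competitor.} As $J$ varies, $D$ stays in one fixed subspace of dimension $w^2\le m$. By \eqref{dev}, with probability at least $1-2e^{-m}$, we have $\|\G D\|_2\lesssim\sqrt k$ for all $J$.

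Apply Lemma \ref{lem:absorb} to $z=\G D$, at the site with columns $a,a+1$ and rows $(n,2n]$. This site lies in one tile, so $\Pp F=0$. Hence $X'=B+F$ has the same measurements as $\bar X_J$. Moreover $\var f\lesssim m\sqrt{k/N}$, and $\|f\|_\infty\le1/8$ because $k\le cN$. In particular $X'\in[0,1]^{N\times N}$.

For an image $Y$ depending only on $j$, let $S(Y)$ be the sum of $\Psi$ over one horizontal line of windows. Let $B^-$ and $B^+$ be $B$ with its cut moved one pixel to the left and to the right. Moving the cut exchanges one constant window for a constant window of the other level. So $S(B^\mp)=S(B)\pm\gamma$, where $\gamma$ is the value of $\Psi$ on the constant patch $\frac34$.

For $|t|\le1/8$, let $B^{(t)}$ be $B$ with $t_+$ added to column $a$ and $t_-$ subtracted from column $a+1$. It equals $(1-4|t|)B+4|t|B^-$ if $t\ge0$, and $(1-4|t|)B+4|t|B^+$ if $t<0$. By convexity,
\begin{equation}\label{shift}
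S(B^{(t)})\le S(B)+4\gamma t .
\end{equation}

Now consider the windows on rows $l,\dots,l+w-1$. On these rows, $X'$ differs from $B^{(f(l))}$ only in columns $a$ and $a+1$, and there by at most
\[
o_l=\max_{l\le l'<l+w}|f(l')-f(l)|\le1/4 .
\]
Only $w+1$ of the windows meet these columns, and $\sum_lo_l\le(w-1)\var f$. Apply \eqref{lip} and \eqref{shift}, and sum over $l$. Since $\sum_lf(l)=0$,
\[
J(X')\le J(B)+4\Lambda w^2\var f\le J(B)+C\Lambda w^2m\sqrt{k/N}.
\]
If the constant in $m\le cw^{-4}\sqrt{kN}$ is small, this is less than the right side of \eqref{gain}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:fourier}}
We may again assume that $N$ is large. The image $B$ is a background with $K=16$, $h=1/4$ and three cells.

\medskip\noindent\textbf{Reconstruction by the DCA.} We use \cite[Theorem 1]{kw}. If $s\gtrsim L$ and $m\gtrsim s\log^3(s)L^5$, then with probability at least $1-N^{-c\log^3s}$, TV minimization reconstructs every image $V$ from $\hat V|_\Omega$ with $\ell_2$ error at most $C\|\nabla V-(\nabla V)_s\|_1/\sqrt s$.

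Take $s=\lceil C'\alpha^{-2}k\rceil$. With probability at least $1-2e^{-cm/L}$, the set $\Omega$ contains $(0,0)$ and $(1,0)$. On both events, the TV reconstruction of any $V\in\ker\M$ is zero, so $\|V\|_2\lesssim\|\nabla V\|_1/\sqrt s$.

For real $V\in\ker\M$, put $\beta=\|(\nabla V)_{\Gamma^c}\|_1$. Let $V^0$ be the image of cell means of $V$, with values $v_1,v_2,v_3$. Averaging first along rows and then along columns gives $\|V-V^0\|_1\le N\beta$. Next to a cut, $|V-V^0|$ is at most its mean over that row of the cell plus the variation of $V$ there. Hence $\|\nabla(V-V^0)\|_1\lesssim\beta$. Direct summation gives
\[
|\widehat{V^0}(0,0)|=\frac{N^2}4|v_1+2v_2+v_3|,\qquad|\widehat{V^0}(1,0)|\ge\frac{N^2}{2\pi}\big|v_1-v_3+\mathrm i(v_1-2v_2+v_3)\big|.
\]
Both left sides are at most $N\beta$, because $\hat V$ vanishes at these frequencies. So $\max_i|v_i|\lesssim\beta/N$ and $\|\nabla V^0\|_1\lesssim\beta$. We conclude that
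\begin{equation}\label{sobF}
\|V\|_2\lesssim s^{-1/2}\|(\nabla V)_{\Gamma^c}\|_1\qquad\text{for all real }V\in\ker\M .
\end{equation}

Let $\tilde p^1_{j,l}=\sin(2\pi j/N)$ and $\tilde p^2=0$. This field equals $\sgn\nabla B$ on $\Gamma$ and has modulus at most $1-N^{-2}$ elsewhere. The image $\nabla^*\tilde p$ contains only the frequencies $(\pm1,0)$, so $\langle\tilde p,\nabla X^1\rangle=\langle\tilde p,\nabla\bar X\rangle$. Therefore
\[
N^{-2}\|(\nabla X^1)_{\Gamma^c}\|_1\le\|\nabla X^1\|_1-\langle\tilde p,\nabla X^1\rangle\le\|\nabla\bar X\|_1-\langle\tilde p,\nabla\bar X\rangle\le8\|D\|_1\le8kN^{-2}.
\]
Applying \eqref{sobF} to $X^1-\bar X$ gives $\|X^1-B\|_2\lesssim\sqrt k$. Now let $\bar X+V$ be feasible for the second step, with objective value at most that of $\bar X$. By \eqref{cone} and \eqref{sobF}, $\|V\|_2\le C\alpha^{-1}\sqrt{k/s}\,\|V\|_2$. For $C'$ large this forces $V=0$, which proves (i).

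\medskip\noindent\textbf{Failure of TV.} Here $m\le\sqrt N$. Frequencies are taken modulo $N$. Call a sample $\omega$ \emph{isolated} if $\omega_2\notin\{0,N/2\}$ and no other sample has second coordinate $\pm\omega_2$. Let $\Omega_1$ consist of the isolated samples and their negatives. Let $\Omega_2$ consist of the other samples and their negatives.

A sample has second coordinate $\pm\omega_2$ with probability $\mathcal O(L^{-1}(1+|\omega_2|)^{-1})$. Since $\nu(\omega)|\omega|^2\lesssim1/L$,
\[
\mathbb E\sum_{\omega\in\Omega_2}|\omega|^2\lesssim\frac{mN}L\Big(2+\sum_{\omega_2}\frac m{L(1+|\omega_2|)}\Big)\lesssim\frac{m^2N}L\le\frac{N^2}L .
\]
The probability that some sample $(\omega_1,0)$ has $|\omega_1|>N/m$ is $\mathcal O(m^2/(NL))$. Fix a small $c_2>0$. With probability at least $1-C/L$, there is no such sample and $\sum_{\Omega_2}|\omega|^2\le c_2N^2$. On this event we define three real images.
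\begin{itemize}
\item $F$ is supported on column $N/4$, with values $f(l)$. The second coordinates in $\Omega_1$ are distinct and do not occur in $\Omega_2$. We choose $f$ with only these frequencies, so that $\hat F=\hat A$ on $\Omega_1$ and $\hat F=0$ on $\Omega_2$. We have $|\hat A|\le k$ and $|e^{2\pi\mathrm i\omega_2/N}-1|\,|\hat A(\omega)|\le2$. The first bound gives $\|f\|_\infty\le2mk/N$. By Cauchy--Schwarz and Parseval, the second gives $\|\nabla_2F\|_1\le2\sqrt{2m}\le k$.
\item $H$ equals $2mk/N$ on column $N/4$, equals $-2mk/N$ on the next column, and is zero elsewhere. Then $\hat H=0$ unless $\omega_2=0$, and $|\hat H(\omega_1,0)|\le4\pi mk|\omega_1|/N$. So $|\hat H|\le4\pi k$ on $\Omega_2$.
\item $W$ has $\hat W=\hat A-\hat H$ on $\Omega_2$ and $\hat W=0$ elsewhere. By Cauchy--Schwarz and Parseval, for $c_2$ small,
\[
\|\nabla W\|_1\le\frac{Ck}N\Big(\sum_{\omega\in\Omega_2}|\omega|^2\Big)^{1/2}\le k .
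\]
\end{itemize}
The image $V=F+H+W-A$ lies in $\ker\M$. The image $F+H$ is nonnegative on the dark side of the cut and nonpositive on the bright side. Adding a small multiple of it to $\bar X$ therefore leaves the variation of every row unchanged. Since $\|\nabla A\|_1=2k+2$, for small $t>0$ we get
\[
\|\nabla(\bar X+tV)\|_1\le\|\nabla\bar X\|_1+t\big(k+k-(2k+2)\big)<\|\nabla\bar X\|_1 .
\]
This proves (ii).\hfill$\square$

\section{Conclusions}\label{sec:concl}
Under local convex regularization, a long edge can absorb the measurements of small details. This forces $\Omega(\sqrt{kN})$ measurements on the class $\mathcal I_k$. The backward diffusion term of \cite{awy} prevents this absorption, and in the hybrid scheme two steps of the DCA need only $k$ measurements up to logarithmic factors. Two questions remain open: whether the Fourier gap persists for details of full contrast, and how large the gain is for backgrounds with smooth curved edges.

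\end{document}
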